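\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\rm T}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{A Square-Root Law for Distributed Nash Equilibrium Seeking in Constrained Aggregative Games over Jointly Strongly Connected Switching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregative game with $N$ players and $n$-dimensional actions can be solved over a jointly connected switching network with $3n$ states per player, provided that the graphs are weight-balanced and certain internal states initially sum to zero. The standard protocols that avoid these requirements use about $Nn$ states per player. This paper determines how many states are needed when either requirement is dropped. For real-analytic continuous-time protocols with bounded solutions, the answer is $\Theta(n+\sqrt{Nn})$. We first construct a protocol of this size that solves constrained games exponentially over jointly strongly connected directed networks, from arbitrary internal states. We then prove a matching lower bound, which holds even if the players have identifiers and a common clock. If the internal states must also converge, every player needs at least $(N-1)n$ states. The same bounds hold for average consensus.
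\end{abstract}

\section{Introduction}

In the distributed Nash equilibrium (DNE) seeking problem, $N$ players must reach an equilibrium while each of them hears only from its neighbors. Fixed connected networks were treated in, for example, \cite{ye,gadjov}. A much harder setting is a jointly strongly connected switching network, which may be directed and need not be connected at any instant. It was treated in \cite{he} for unconstrained games and in \cite{dai} for constrained games. In these protocols each player estimates all the actions. With $n$-dimensional actions, it therefore carries about $Nn$ states.

Aggregative games invite a cheaper solution, because each cost depends on the other players only through an $n$-dimensional average \cite{koshal,zhu,belgioioso}. Liu and Huang solved such games over jointly connected and weight-balanced networks, first without constraints \cite{lh24} and then with them \cite{lh25}. Their protocol converges exponentially with $3n$ states per player, a saving emphasized in \cite[Remark~8]{lh25}. The saving rests on a conservation law: a sum of internal states must start at zero, and weight balance keeps it there. One corrupted state, or one link that fails in a single direction, can leave a permanent error.

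On fixed graphs the initial condition can be avoided \cite{kia,ridgley}, but the steady state of those estimators depends on the graph, so switching disturbs it. On unbalanced switching graphs, Liang, Song and Yuan \cite{liang} recently obtained exact averaging in discrete time with $O(n+N)$ states, starting from a prescribed initial state. This leaves a basic question: how many states does a player need when the conservation law is unavailable? We answer it for real-analytic continuous-time protocols with bounded solutions. The contributions are the following.

\begin{enumerate}[(1)]
\item We remove both weight balance and the zero-sum initialization from \cite{lh25}, while keeping the constraints and the exponential convergence. The protocol has at most $7\sqrt{Nn}+5n+5$ states per player and uses no out-degree information (Theorem~\ref{thm:upper}).

\item We prove that this order is optimal. If either requirement is dropped, the players need at least $\max\{n,\frac15\sqrt{Nn}\}$ states on average (Theorem~\ref{thm:lower}). Thus both requirements of \cite{lh25} are necessary for a dimension independent of $N$.

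\item We prove that, if the internal states also converge, every player needs at least $(N-1)n$ states. Hence estimating all the actions is essentially optimal among protocols that come to rest. See Remark~\ref{rem:compare}.
\end{enumerate}

The protocol stores the $Nn$ entries of the local contributions to the aggregate in a table, of which each player keeps one row and a few columns. The lower bound splices steady states of different games into a false steady state. Earlier impossibility results concern the convergence time of single-state averaging \cite{olshevsky}, anonymous agents \cite{hendrickx}, or finite-state clock synchronization \cite{charron}. We know of no earlier lower bound on the state dimension for the present problem.

Section~\ref{sec:pre} states the assumptions. Section~\ref{sec:main} gives the protocol and the lower bound, and Section~\ref{sec:con} concludes.

\textbf{Notations}: $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and the matrix norms they induce. The operator $\col$ stacks vectors, $\otimes$ is the Kronecker product, $\bm 1$ is a vector of ones, and $e_\ell$ is a standard unit vector. The $\ell$th entry of a vector $v_i$ is $v_{i\ell}$. The Euclidean projection onto a closed convex set $U$ is $\mathbf P_U$. Analytic means real-analytic, and submanifolds are embedded.

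\section{Preliminaries}\label{sec:pre}

\subsection{Game theory}

Player $i\in\mc V=\{1,\dots,N\}$, $N\ge2$, chooses an action $x_i\in U_i\subseteq\R^n$. Let $\bm x=\col(x_1,\dots,x_N)$ and $\mathrm U=\prod_iU_i$. The cost of player $i$ is $\bar f_i(x_i,\sigma(\bm x))$, where
\[
\sigma(\bm x)=\frac1N\sum_{i=1}^N\phi_i(x_i),\qquad \phi_i:\R^n\to\R^n .
\]
Only player $i$ knows $U_i$, $\bar f_i$ and $\phi_i$. A Nash equilibrium is a point of $\mathrm U$ at which no player can lower its cost by changing its own action. With $\nabla_1,\nabla_2$ the gradients in the two arguments, put
\[
J_i(x_i,v_i)=\nabla_1\bar f_i(x_i,v_i)+\frac1N\Big(\frac{\partial\phi_i}{\partial x_i}\Big)\T\nabla_2\bar f_i(x_i,v_i).
\]
Let $\mathbf F(\bm x,\bm v)=\col(J_1(x_1,v_1),\dots,J_N(x_N,v_N))$. The pseudo-gradient is $F(\bm x)=\mathbf F(\bm x,\bm 1_N\otimes\sigma(\bm x))$. Our assumptions on the game follow \cite{lh25}.

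\begin{assumption}\label{as:game}
Each $U_i$ is nonempty, closed and convex. The functions $\bar f_i$ and $\phi_i$ are continuously differentiable, and $\bar f_i(x_i,\sigma(\bm x))$ is convex in $x_i$. The map $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathrm U$.
\end{assumption}

\begin{assumption}\label{as:lip}
The map $\mathbf F$ is $\hat\theta$-Lipschitz in its second argument, and $\|\partial\phi_i/\partial x_i\|\le l$ for all $i$.
\end{assumption}

\begin{remark}\label{rem:contr}
Under Assumption~\ref{as:game} there is a unique Nash equilibrium $\mathrm x^*$. It is the fixed point of $\bm x\mapsto\mathbf P_{\mathrm U}(\bm x-\delta_1F(\bm x))$ for every $\delta_1>0$ \cite[Props.~1.4.2 and 1.5.8, Thm.~2.3.3]{facchinei}. Since $\mathbf P_{\mathrm U}$ is nonexpansive, this map has Lipschitz constant $\varrho=(1-2\delta_1\mu+\delta_1^2\theta^2)^{1/2}$ on $\mathrm U$. We have $\varrho<1$ when $\delta_1<2\mu/\theta^2$.
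\end{remark}

\subsection{Graph theory}

A switching network is a piecewise constant directed graph $\mc G(t)$ on $\mc V$ without self-loops. If player $i$ hears player $j$ at time $t$, the edge $(j,i)$ has a weight $a_{ij}(t)>0$; otherwise $a_{ij}(t)=0$. Let $\mc N_i(t)=\{j:a_{ij}(t)>0\}$. For scalars or vectors $v_1,\dots,v_N$, write
\[
\mc D_iv=\sum_{j=1}^Na_{ij}(t)(v_j-v_i).
\]

\begin{assumption}\label{as:net}
The weights are constant between switching instants $0=t^0<t^1<\cdots$, which are at least $\tau>0$ apart. Nonzero weights lie in $[\underline a,\bar a]\subset(0,\infty)$. For some $T>0$, the union of the graphs over every interval $[t,t+T)$ is strongly connected.
\end{assumption}

The network is weight-balanced if $\sum_ja_{ij}(t)=\sum_ja_{ji}(t)$ for all $i$ and $t$. Assumption~\ref{as:net} does not require this.

\section{Main Results}\label{sec:main}

\subsection{A protocol with $O(n+\sqrt{Nn})$ states per player}

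Each player knows $N$ and its own index. Let
\[
k=\big\lceil\sqrt{N/n}\,\big\rceil,\qquad m=kn,\qquad g=\lceil N/k\rceil .
\]
Write $\phi_1(x_1)\T,\dots,\phi_N(x_N)\T$ into a table $\Phi\in\R^{g\times m}$, with $k$ players in each row, and pad the last row with zeros. Then
\begin{equation}\label{eq:sigma}
\sigma(\bm x)=H\Phi\T\bm 1_g,\qquad H=\tfrac1N\bm 1_k\T\otimes I_n .
\end{equation}
Player $i$ lies in row $p_i=\lceil i/k\rceil$ and owns its $n$ entries there. Player $N$ also owns the padding. Let $\mc B_i^p$ be the set of columns in which player $i$ owns an entry of row $p$. For each $p$, the sets $\mc B_1^p,\dots,\mc B_N^p$ partition $\{1,\dots,m\}$, where empty sets are allowed. Fix one more partition $\mc B_1,\dots,\mc B_N$ with $|\mc B_i|\le\lceil m/N\rceil$. For each $\ell\in\mc B_i$, player $i$ keeps an estimate $c_\ell\in\R^g$ of column $\ell$. Put $C=[c_1,\dots,c_m]$.

Player $1$ has a clock $\eta_0$ on the unit circle, with period $T_c$ and arbitrary phase:
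\[
\dot\eta_0=S\eta_0,\qquad S=\frac{2\pi}{T_c}\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
\]
For a parameter $\nu>0$, define analytic gates on $\R^2$ by
\[
\chi_\ell(\eta)=\frac{\exp(\nu d_\ell\T\eta)}{\sum_{\ell'=1}^m\exp(\nu d_{\ell'}\T\eta)},\qquad
d_\ell=\col\Big(\cos\frac{2\pi\ell}m,\sin\frac{2\pi\ell}m\Big).
\]
They are positive and sum to one. Let $\iota_1=1$ and $\iota_i=0$ for $i\ne1$. The protocol of player $i$ is
\begin{subequations}\label{eq:prot}
\begin{align}
\dot x_i&=\delta_2\big(\mathbf P_{U_i}(x_i-\delta_1J_i(x_i,Hs_i))-x_i\big),\label{eq:x}\\
\dot\eta_i&=S\eta_i+\mc D_i\eta+\iota_i(\eta_0-\eta_i),\label{eq:eta}\\
\dot\lambda_i&=\mc D_i\lambda+\textstyle\sum_{\ell\in\mc B_i}\chi_\ell(\eta_i)(e_\ell-\lambda_i),\label{eq:lam}\\
\dot y_i&=\mc D_iy+\textstyle\sum_{\ell\in\mc B_i}\chi_\ell(\eta_i)(c_\ell-y_i),\label{eq:y}\\
\dot r_i&=\lambda_i(y_{ip_i}-\lambda_i\T r_i),\label{eq:r}\\
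\dot w_{ip}&=(\mc D_iw)_p+\textstyle\sum_{\ell\in\mc B_i^p}\chi_\ell(\eta_i)(\Phi_{p\ell}-r_{i\ell}-w_{ip}),\quad p=1,\dots,g,\label{eq:w}\\
\dot c_\ell&=\delta\,\chi_\ell(\eta_i)\,w_i,\quad \ell\in\mc B_i,\label{eq:c}\\
\dot s_i&=\mc D_is+\textstyle\sum_{\ell\in\mc B_i}(\bm 1_g\T c_\ell-s_{i\ell})e_\ell,\label{eq:s}
\end{align}
\end{subequations}
where $\eta_i\in\R^2$, $\lambda_i,r_i,s_i\in\R^m$ and $y_i,w_i\in\R^g$. We have $m\le\sqrt{Nn}+n$, $g\le\sqrt{Nn}+1$ and $g\lceil m/N\rceil\le m+g$. Apart from the single clock $\eta_0$, each player therefore has at most
\begin{equation}\label{eq:count}
n+2+4m+3g\le7\sqrt{Nn}+5n+5
\end{equation}
states.

\begin{remark}
The vector $y_i$ is a mixture of the columns of $C$, and $\lambda_i$ records its coefficients. The mixture depends on the switching, but $y_i=C\lambda_i$ holds exactly in steady state. Through \eqref{eq:r}, player $i$ learns row $p_i$ of $C$, and hence the errors in the entries that it owns. Equation \eqref{eq:w} returns these errors to the keepers of the columns, one column per time slot. Crosstalk between slots causes no bias, because the errors vanish in steady state. Finally, \eqref{eq:s} spreads the column sums.

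Several ingredients are borrowed. The action law \eqref{eq:x} is that of \cite{dai,lh25}, and \eqref{eq:eta} is the distributed observer of \cite{su}. Mixing coefficients travel with the data in \cite{liang}, and persistently exciting scalar projections are used in \cite{wang}. The arrangement in rows and columns recalls \cite{maekawa}.
\end{remark}

We start with a standard type of consensus estimate, proved here because we need uniform constants.

\begin{lemma}\label{lem:pin}
Under Assumption~\ref{as:net}, there are $K_0,\gamma_0>0$, depending only on $N,\tau,T,\underline a,\bar a$, with the following property. Let $\kappa_i(t)\ge0$ be continuous, with $\frac12\le\sum_i\kappa_i(t)\le2$ for $t\ge t_0$. Then the transition matrix of
\begin{equation}\label{eq:pin}
\dot v_i=\mc D_iv-\kappa_i(t)v_i,\qquad i\in\mc V,
\end{equation}
satisfies $\|\Psi(t,t')\|_\infty\le K_0e^{-\gamma_0(t-t')}$ for $t\ge t'\ge t_0$.
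\end{lemma}

\begin{proof}
Let $d=N\bar a+2$ and $\beta=\min\{1,\underline a\tau\}$. The vector $v(t)=e^{d(t-t')}\Psi(t,t')e_j$ solves a linear system whose matrix is nonnegative and has the edge weights as its off-diagonal entries. So its entries are nonnegative and nondecreasing, and $v_j\ge1$.

Suppose that $v_i(t)\ge\beta^h$ on a nonempty proper subset of $\mc V$. Some edge leaves this subset at a time in $[t+\tau,t+\tau+T)$. That edge is present throughout a subinterval of $[t,t+T+2\tau]$ of length $\tau$. Its head therefore has value at least $\beta^{h+1}$ at time $t+T+2\tau$. Put $T_0=(N-1)(T+2\tau)$. By induction, all entries of $\Psi(t,t')$ are at least $\beta_0=\beta^{N-1}e^{-d(T_0+1)}$ whenever $T_0\le t-t'\le T_0+1$.

The constant vector $\bm 1$ solves \eqref{eq:pin} with the added input $\kappa=\col(\kappa_1,\dots,\kappa_N)$. Thus
\[
\Psi(t,t')\bm 1=\bm 1-\int_{t'}^t\Psi(t,t'')\kappa(t'')\,dt''.
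\]
This gives $\|\Psi(t,t')\|_\infty\le1$ and $\|\Psi(t'+T_0+1,t')\|_\infty\le1-\beta_0/2$, which prove the lemma.
\end{proof}

Applying Lemma~\ref{lem:pin} to $e^{-St}(\eta_i-\eta_0)$ shows that $\eta_i-\eta_0\to0$. Write $\chi^0_\ell=\chi_\ell(\eta_0)$, $\chi^0=\col(\chi_1^0,\dots,\chi_m^0)$ and $\langle f\rangle_t=T_c^{-1}\int_t^{t+T_c}f$. Then $\chi_\ell(\eta_i)-\chi^0_\ell\to0$, and rotational symmetry gives $\langle\chi^0_\ell\rangle_t=1/m$.

\begin{lemma}\label{lem:mux}
There are $\nu,T_c>0$, depending only on $N,n,\tau,T,\underline a,\bar a$, with the following property. For any partition $\mc A_1,\dots,\mc A_N$ of $\{1,\dots,m\}$, every solution of
\begin{equation}\label{eq:mux}
\dot\omega_i=\mc D_i\omega+\textstyle\sum_{\ell\in\mc A_i}\chi_\ell(\eta_i)(e_\ell-\omega_i),\qquad\omega_i\in\R^m,
\end{equation}
satisfies, for all $i$ and all sufficiently large $t$,
\begin{equation}\label{eq:good}
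\|\omega_i(t)\|_1\le2,\qquad
\Big\langle\sum_{\ell=1}^m\chi_\ell^0\|\omega_i-e_\ell\|_1\Big\rangle_t\le\frac1{8m}.
\end{equation}
\end{lemma}

\begin{proof}
The sum of the gains $\kappa_i=\sum_{\ell\in\mc A_i}\chi_\ell(\eta_i)$ tends to one, so Lemma~\ref{lem:pin} applies for large $t$. If all $\omega_i$ start in the probability simplex, they stay there. Every other solution approaches such a solution. This proves the first bound.

Put $\vartheta=\sum_\ell\chi_\ell^0\|e_\ell-\chi^0\|_1$. The differences $\omega_i-\chi^0$ solve \eqref{eq:pin} with the added input $\sum_{\ell\in\mc A_i}\chi_\ell(\eta_i)(e_\ell-\chi^0)-\dot\chi^0$. Its $1$-norm is at most $f+o(1)$, where $f=\vartheta+\|\dot\chi^0\|_1$ is $T_c$-periodic. Hence
\[
\|\omega_i(t)-\chi^0(t)\|_1\le K_0\int_0^\infty e^{-\gamma_0t'}f(t-t')\,dt'+o(1).
\]
The average in \eqref{eq:good} is therefore at most $\langle\vartheta\rangle_0+(K_0/\gamma_0)\langle f\rangle_0+o(1)$.

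The number $\langle\vartheta\rangle_0$ does not depend on $T_c$. It tends to zero as $\nu\to\infty$ by dominated convergence, since the gate vector tends to a vertex of the simplex at all but $m$ points of the circle. For fixed $\nu$, we have $\langle\|\dot\chi^0\|_1\rangle_0=O(1/T_c)$. Choose $\nu$ large and then $T_c$ large.
\end{proof}

Fix these values of $\nu$ and $T_c$. For the analysis only, let $\omega^p$ be a solution of \eqref{eq:mux} for the partition $\mc B_1^p,\dots,\mc B_N^p$. Let $D=\Phi-C$, with rows $D_p\T$, and define
\[
\tilde y_i=y_i-C\lambda_i,\quad
\tilde r_i=r_i-C\T e_{p_i},\quad
\tilde w_{ip}=w_{ip}-D_p\T\omega_i^p,\quad
\tilde s_i=s_i-C\T\bm 1_g .
\]
Differentiating along \eqref{eq:prot} gives
\begin{subequations}\label{eq:fast}
\begin{align}
\dot{\tilde y}_i&=\mc D_i\tilde y-\textstyle\sum_{\ell\in\mc B_i}\chi_\ell(\eta_i)\tilde y_i-\dot C\lambda_i,\\
\dot{\tilde r}_i&=-\lambda_i\lambda_i\T\tilde r_i+\lambda_i\tilde y_{ip_i}-\dot C\T e_{p_i},\\
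\dot{\tilde w}_{ip}&=(\mc D_i\tilde w)_p-\textstyle\sum_{\ell\in\mc B_i^p}\chi_\ell(\eta_i)(\tilde w_{ip}+\tilde r_{i\ell})-\dot D_p\T\omega_i^p,\\
\dot{\tilde s}_i&=\mc D_i\tilde s-\textstyle\sum_{\ell\in\mc B_i}\tilde s_{i\ell}e_\ell-\dot C\T\bm 1_g,
\end{align}
\end{subequations}
and, for $\ell\in\mc B_i$,
\begin{equation}\label{eq:slow}
\dot D_{p\ell}=-\delta\chi_\ell(\eta_i)\big((\omega_i^p)\T D_p+\tilde w_{ip}\big)+\dot\Phi_{p\ell}.
\end{equation}
Let $\zeta=\col(\tilde y,\tilde r,\tilde w,\tilde s)$, and let $\dot\zeta=A(t)\zeta$ denote \eqref{eq:fast} without the terms in $\dot C$ and $\dot D$. Let $M_p(t)$ be the matrix whose $\ell$th row is $\chi_\ell(\eta_i)(\omega_i^p)\T$, where $\ell\in\mc B_i$. Choose $t_0$ so that, for $t\ge t_0$, the bounds \eqref{eq:good} hold for $\lambda$ and for every $\omega^p$, and $|\chi_\ell(\eta_i)-\chi_\ell^0|\le1/(16m)$ for all $i,\ell$.

\begin{proposition}\label{prop:stab}
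There are $K_1,\gamma_1>0$, depending only on $N,n,\tau,T,\underline a,\bar a$, such that the following hold for $t\ge t'\ge t_0$.
\begin{enumerate}[(i)]
\item The transition matrix of $\dot\zeta=A(t)\zeta$ has norm at most $K_1e^{-\gamma_1(t-t')}$.
\item If $0<\delta\le1/(16mT_c)$, the transition matrix of $\dot v=-\delta M_p(t)v$ has $\infty$-norm at most $2e^{-\delta(t-t')/(2m)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The matrix $A(t)$ is uniformly bounded and block lower triangular, so it suffices to treat its diagonal blocks. Lemma~\ref{lem:pin} covers each coordinate of $\tilde y$, $\tilde w$ and $\tilde s$. For $\tilde r_i$, let $v$ be a unit vector. For every $\ell$ we have $(v\T\lambda_i)^2\ge v_\ell^2-2\|\lambda_i-e_\ell\|_1$. Multiply by $\chi_\ell^0$, sum over $\ell$ and average. By \eqref{eq:good},
\[
\frac3{4m}I\preceq\langle\lambda_i\lambda_i\T\rangle_t\preceq4I .
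\]
Under such two-sided bounds, $\dot{\tilde r}_i=-\lambda_i\lambda_i\T\tilde r_i$ is exponentially stable, with constants that depend only on the bounds, the dimension and $T_c$. This is the persistent excitation theorem \cite[Sec.~2.5]{sastry}.

(ii) Row $\ell$ of $\langle M_p\rangle_t-I/m$ is the transpose of
\[
\big\langle(\chi_\ell(\eta_i)-\chi_\ell^0)\omega_i^p+\chi_\ell^0(\omega_i^p-e_\ell)\big\rangle_t .
\]
So $\|\langle M_p\rangle_t-I/m\|_\infty\le1/(4m)$. Also $\|M_p\|_\infty\le2$. By the Peano--Baker series, the transition matrix over one period differs from $I-\delta T_c\langle M_p\rangle_t$ by at most $e^{2\delta T_c}-1-2\delta T_c\le4\delta^2T_c^2$. Its norm is thus at most
\[
1-\frac{3\delta T_c}{4m}+4\delta^2T_c^2\le1-\frac{\delta T_c}{2m}.
\]
Over a fraction of a period the norm is at most $e^{2\delta T_c}$. Since $e^{2\delta T_c+\delta T_c/(2m)}\le2$, the claim follows.
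\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:game} to \ref{as:net}, let $0<\delta_1<2\mu/\theta^2$ and take $\nu,T_c$ from Lemma~\ref{lem:mux}. There is $\delta^*>0$, depending only on $N,n,\delta_1$ and the constants in the assumptions, such that the following holds for $0<\delta\le\delta^*$ and $0<\delta_2\le\delta^2$. Every solution of \eqref{eq:prot} with $\bm x(0)\in\mathrm U$, whatever the initial values of the other states, is bounded, keeps $\bm x(t)\in\mathrm U$, and satisfies
\[
\|\bm x(t)-\mathrm x^*\|=O(e^{-\alpha t}),\qquad\alpha=\delta_2(1-\varrho)/2 .
\]
\end{theorem}

\begin{proof}
By variation of constants in \eqref{eq:x}, $\bm x(t)$ is a weighted average of points of $\mathrm U$, so it lies in $\mathrm U$. The states $\eta_i$ and $\lambda_i$ exist for all time and do not depend on the others. The remaining equations are continuous in the state and grow at most linearly in it, by Assumptions~\ref{as:game} and \ref{as:lip}. Hence solutions exist for all $t\ge0$.

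Below, $K$ denotes constants that depend only on the quantities allowed for $\delta^*$, and $K'$ denotes constants that may depend on anything except $t$. Let $\bar{\bm x}=\bm x-\mathrm x^*$. By \eqref{eq:sigma}, $Hs_i-\sigma(\bm x)=H(\tilde s_i-D\T\bm 1_g)$. Remark~\ref{rem:contr} and Assumption~\ref{as:lip} then give
\begin{equation}\label{eq:xbar}
\dot{\bar{\bm x}}=-\delta_2\bar{\bm x}+\delta_2\varphi,\qquad
\|\varphi\|\le\varrho\|\bar{\bm x}\|+K(\|D\|+\|\zeta\|).
\end{equation}

Fix $t\ge t_0$. For a signal $v$, put $|v|=\sup_{t_0\le t'\le t}e^{\alpha(t'-t_0)}\|v(t')\|$, and let $E=|D|+|\zeta|$. Since $\delta_2/(\delta_2-\alpha)=2/(1+\varrho)$, \eqref{eq:xbar} yields $|\bar{\bm x}|\le K'+\frac{2\varrho}{1+\varrho}|\bar{\bm x}|+KE$. Using also $\|\dot\Phi\|\le l\|\dot{\bm x}\|$, we obtain
\begin{equation}\label{eq:gain1}
|\bar{\bm x}|\le K'+KE,\qquad|\dot\Phi|\le K'+K\delta_2E .
\end{equation}
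Equation \eqref{eq:c} gives $|\dot C|\le K\delta E$, and $\dot D=\dot\Phi-\dot C$.

Take $\delta$ so small that Proposition~\ref{prop:stab}(ii) applies and $\delta^2\le\min\{\gamma_1/2,\delta/(4m)\}$. Note that $\alpha\le\delta_2\le\delta^2$. Variation of constants in \eqref{eq:fast} and \eqref{eq:slow} gives, in turn,
\begin{align*}
|\zeta|&\le K'+K(|\dot C|+|\dot\Phi|)\le K'+K\delta E,\\
|D|&\le K'+\frac K\delta\big(\delta|\zeta|+|\dot\Phi|\big)\le K'+K\delta E .
\end{align*}
Thus $E\le K'+K\delta E$. If also $K\delta\le\frac12$, then $E$ is bounded independently of $t$, and so is $|\bar{\bm x}|$ by \eqref{eq:gain1}. Hence $\bar{\bm x}$, $D$ and $\zeta$ are $O(e^{-\alpha t})$. As $\eta_i$, $\lambda_i$ and $\omega_i^p$ are bounded, all states are bounded.
\end{proof}

\subsection{A matching lower bound}

The lower bound already holds for the Cournot games
\begin{equation}\label{eq:test}
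U_i=\R^n,\qquad\phi_i(x_i)=x_i,\qquad\bar f_i(x_i,\sigma)=\tfrac12\|x_i\|^2+x_i\T\sigma-b_i\T x_i,
\end{equation}
where $b_i\in\R^n$ is private. They satisfy Assumptions~\ref{as:game} and \ref{as:lip} with constants independent of $b=\col(b_1,\dots,b_N)$. The equilibrium is
\begin{equation}\label{eq:ne}
\mathrm x_i^*(b)=\frac N{N+1}\Big(b_i-\frac1{2N+1}\sum_{j=1}^Nb_j\Big).
\end{equation}

Let player $i$ have a state $z_i\in\R^{q_i}$, and put $\xi_i=(b_i,z_i)$ and $z=\col(z_1,\dots,z_N)$. An \emph{analytic protocol} for \eqref{eq:test} is a system
\begin{equation}\label{eq:class}
\dot\eta=\psi_0(\eta),\qquad
\dot z_i=\psi_{i,\mc N_i(t)}\big(\eta,\xi_i,(\xi_j)_{j\in\mc N_i(t)}\big),\qquad
x_i=h_i(\eta,\xi_i),
\end{equation}
in which all maps are analytic and $\eta$ lies in an analytic manifold $\mc H$. The model is generous. A player sees the identities, data and entire states of its neighbors, and may use a different law for each neighbor set. All players read the clock $\eta$, whose dimension is not counted.

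Fix $\tau>0$ and $T\ge2N^2\tau$. Let $\mathfrak N$ be the class of networks with unit weights that satisfy Assumption~\ref{as:net} with these constants. The protocol may be tuned to $N$, $\tau$ and $T$. Let $\Omega$ be a nonempty affine subspace of the $z$-space, independent of $b$. The protocol is \emph{correct on $\Omega$} for a class of networks if, for every network in the class, every $b$ and every initial state in $\mc H\times\Omega$, the solution stays in a compact subset of $\mc H\times\Omega$ and $\bm x(t)\to\mathrm x^*(b)$. No rate is required.

On the games \eqref{eq:test}, the protocol of \cite{lh25} has the form \eqref{eq:class}, with $q_i=3n$ and with $\Omega$ given by its zero-sum condition. Dropping one of its two requirements leads to one of the following cases.
\begin{enumerate}[(a)]
\item \emph{No initialization.} The protocol is correct on the whole $z$-space for the undirected networks in $\mathfrak N$.
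\item \emph{No weight balance.} The protocol is correct on some affine subspace $\Omega$ for all networks in $\mathfrak N$.
\end{enumerate}
Call a graph \emph{elementary} if it is empty or consists of one undirected link. We will use only the following consequence of (a).
\begin{enumerate}
\item[(H)] The protocol is correct on the whole $z$-space for those networks in $\mathfrak N$ whose graphs are all elementary.
\end{enumerate}
We say that \emph{the states converge} if, in addition, $z(t)$ has a limit along every solution under consideration.

\begin{lemma}\label{lem:reduce}
In case (b), there is an analytic protocol that satisfies (H) and has dimensions $q_i'\le q_i$. If the original states converge, so do the new ones.
\end{lemma}

\begin{proof}
Let $W=\Omega-\Omega$. Let $W_i\subseteq\R^{q_i}$ consist of the vectors that lie in $W$ when placed in block $i$ with zeros elsewhere. Split $z_i=z_i'+z_i''$, with $z_i'\in W_i$ and $z_i''\in W_i^\perp$. Then $z\in\Omega$ if and only if $z''$ lies in a certain affine space $\Omega''$, while $z'$ is free.

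Every graph can occur at the start of a network in $\mathfrak N$. Hence $\dot z\in W$ on $\Omega$ for every graph, every $\eta$ and every $b$. Adding the single directed edge $(j,i)$ to the empty graph changes only block $i$ of $\dot z$. So $\psi_{i,\{j\}}-\psi_{i,\emptyset}\in W_i$ on $\Omega$. For the empty graph, changing $(b_i,z_i')$ also changes only block $i$, so it changes $\psi_{i,\emptyset}$ by an element of $W_i$.

It follows that $\dot z''$ is the same function of $(\eta,z'')$ for all elementary graphs. Take $(\eta,z'')\in\mc H\times\Omega''$ as the new clock and $z_i'$ as the new state of player $i$.
\end{proof}

Assume (H) from now on. A \emph{round} runs through all elementary graphs in a fixed order and holds each for a time in $[\tau,2\tau]$. There are at most $N^2$ elementary graphs, so every infinite sequence of rounds belongs to $\mathfrak N$. This is true for any choice of the order. In particular, the flow of each elementary graph exists on $[0,\tau]$ from every state, and therefore for all positive times.

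For a given $b$, call a state $(\eta,z)$ \emph{exact} if, starting from it, $\bm x\equiv\mathrm x^*(b)$ under every finite sequence of elementary graphs with arbitrary nonnegative durations. The clock has an orbit with compact closure, so it has a minimal nonempty compact forward-invariant set $\Lambda$. Every clock solution in $\Lambda$ has $\Lambda$ as its set of limit points.

\begin{lemma}\label{lem:exact}
For every $b$ and every $\eta\in\Lambda$, there is an exact state $(\eta,z)$. If the states converge, then for every $b$ there is $z^\infty$ such that $\bm x=\mathrm x^*(b)$ and $\dot z=0$ on $\Lambda\times\{z^\infty\}$ for all elementary graphs.
\end{lemma}

\begin{proof}
Fix $b$. For a state $p$, let $R(p)$ be the set of states reached from $p$ after one or more complete rounds. For every $p$ and $\epsilon>0$, there is $p'\in R(p)$ such that $\|\bm x-\mathrm x^*(b)\|\le\epsilon$ on $R(p')$. Otherwise we could concatenate rounds so that the error exceeds $\epsilon$ at arbitrarily late times, contradicting (H).

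Start with the clock in $\Lambda$, and choose successively $p_j\in R(p_{j-1})$ with error at most $1/j$ on $R(p_j)$. These states lie on one solution covered by (H), so they have a cluster point $p^*$. By continuity, the error vanishes on $R(p^*)$. For a fixed number of rounds starting from $p^*$, the final error is an analytic function of the durations on the nonnegative orthant. It vanishes when all durations lie in $[\tau,2\tau]$, so it vanishes identically. Setting some durations to zero produces any finite sequence of elementary graphs. Thus $p^*$ is exact.

The set of exact states is closed and forward invariant. Follow any sequence of rounds from $p^*$. The closure of this trajectory is compact and consists of exact states. Its projection to the clock is closed and dense in $\Lambda$, so it equals $\Lambda$. This proves the first claim.

Suppose now that $z(t)\to z^\infty$ along this trajectory. Then $\bm x=\mathrm x^*(b)$ on $\Lambda\times\{z^\infty\}$. Fix an elementary graph, and choose a subsequence of its starting times along which $\eta$ converges to some $\eta'\in\Lambda$. By continuous dependence, the solution for this graph from $(\eta',z^\infty)$ has constant $z$ on $[0,\tau]$. By analyticity, $z$ is constant for all $t\ge0$. The orbit of $\eta'$ is dense in $\Lambda$, which proves the second claim.
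\end{proof}

The next lemma extracts a manifold from a set of exact states. Its second half is the maximal-dimension argument of Krener \cite{krener}.

\begin{lemma}\label{lem:man}
Let $\mc X$ be a connected open subset of a Euclidean space, and let $b:\mc X\to\R^{Nn}$ be a coordinate projection. Let $\mc Z\subseteq\mc X$ be the common zero set of a family of analytic functions, with $b(\mc Z)=\R^{Nn}$. Suppose that $\mc Z$ is invariant under the local flows of a family of analytic vector fields. Then $\mc Z$ contains a nonempty analytic submanifold $\mc M$ on which $b$ is a submersion and to which all these fields are tangent.
\end{lemma}

\begin{proof}
Among the connected analytic submanifolds $\mc M_0\subseteq\mc X$ for which $b(\mc M_0\cap\mc Z)$ is not a Lebesgue null set, take one of least dimension. Suppose that some defining function $f$ of $\mc Z$ is not identically zero on $\mc M_0$. At each zero of $f|_{\mc M_0}$, some partial derivative of order at least zero vanishes and has nonzero gradient, in local coordinates. So the zeros lie in countably many connected analytic hypersurfaces of $\mc M_0$. One of these contradicts minimality. Hence $\mc M_0\subseteq\mc Z$. By Sard's theorem, $b$ is a submersion on a nonempty open subset of $\mc M_0$.

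Now take, among the nonempty analytic submanifolds of $\mc Z$ on which $b$ is a submersion, one of greatest dimension, and call it $\mc M$. If one of the fields were not tangent to $\mc M$ at some point, its flow would sweep a neighborhood of that point into such a submanifold of higher dimension.
\end{proof}

We also use Edmonds' base packing theorem \cite{edmonds}. A finite family of vectors indexed by $\mc F$, with rank function $\rk$, contains three disjoint bases of its span if and only if
\begin{equation}\label{eq:edmonds}
|\mc F\setminus\mc A|\ge3(\rk\mc F-\rk\mc A)\qquad\text{for all }\mc A\subseteq\mc F .
\end{equation}

\begin{theorem}\label{thm:lower}
Let an analytic protocol satisfy (a) or (b), and number the players so that $q_1\le\dots\le q_N$. Then
\begin{equation}\label{eq:lb}
q_s\ge\max\big\{n,\sqrt{sn/10}\,\big\},\qquad s=1,\dots,N .
\end{equation}
If the states converge, then $q_s\ge(N-1)n$ for all $s$.
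\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, we may assume (H). Fix $\eta\in\Lambda$ and $b_i$. By Lemma~\ref{lem:exact} and \eqref{eq:ne}, the analytic map $h_i(\eta,b_i,\cdot)$ takes $\R^{q_i}$ onto $\R^n$. Hence $q_i\ge n$.

\emph{Step 1: a manifold of exact states.} Substitute into \eqref{eq:class} a fixed clock solution $\eta(t)$ in $\Lambda$. Let $\mc X$ be the space of points $(t,\xi_1,\dots,\xi_N)$ with $t>0$. The empty graph defines an analytic vector field $X_0$ on $\mc X$, with $\dot t=1$ and $\dot b=0$. Its $z_i$-component depends only on $(t,\xi_i)$. The link $\{i,j\}$ defines a field $X_0+Y_{ij}$. The field $Y_{ij}$ has only $z_i$- and $z_j$-components, and they depend only on $(t,\xi_i,\xi_j)$.

Let $\mc Z$ be the common zero set of $\bm x-\mathrm x^*(b)$ and all its iterated Lie derivatives along these fields. By Taylor expansion, $\mc Z$ is invariant under their local flows in both time directions. Differentiating with respect to the durations shows that exact states belong to $\mc Z$. So $b(\mc Z)=\R^{Nn}$ by Lemma~\ref{lem:exact}. Take $\mc M$ from Lemma~\ref{lem:man}. Then $X_0$ and all $Y_{ij}$ are tangent to $\mc M$.

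Let $\pi_{\mc A}$ be the projection onto $(t,(\xi_i)_{i\in\mc A})$, and let $u_j(t,\xi_1,\xi_j)\in\R^{q_1}$ be the $z_1$-component of $Y_{1j}$. Ranks are lower semicontinuous. After replacing $\mc M$ by a nonempty open subset, we may therefore assume that every $\pi_{\mc A}$ has constant rank on $\mc M$, and that every family $(u_j)_{j\in\mc A}$, $\mc A\subseteq\mc V\setminus\{1\}$, has a constant rank $\rk\mc A$ on $\mc M$.

\emph{Step 2: a small core and a spanning tree.} Fix $s$, and put $\mc S=\{1,\dots,s\}$ and $q=q_s$. Choose $\mc F\subseteq\mc S\setminus\{1\}$ to maximize $|\mc F|-3\rk\mc F$. Then \eqref{eq:edmonds} holds, so $\mc F$ contains disjoint sets $\mc K_0,\mc K_1,\mc K_2$, each indexing a basis of $\spn\{u_j:j\in\mc F\}$ at every point of $\mc M$. Maximality also gives $|\mc F|-3\rk\mc F\ge s-1-3q$. Hence the set $\mc C=(\mc S\setminus\mc F)\cup\mc K_0$ contains player $1$ and satisfies
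\begin{equation}\label{eq:core}
|\mc C|=s-|\mc F|+\rk\mc F\le3q+1 .
\end{equation}
If $\mc C=\mc S$, then $sn\le(3q+1)q\le10q^2$, and \eqref{eq:lb} holds. Otherwise pick $j_0\in\mc S\setminus\mc C$. Let $\mc T$ be the spanning tree that links player $1$ to every other player in $\mc S$, and links $j_0$ to every player outside $\mc S$. Partition $\mc V\setminus\mc C$ into \emph{parts}: the set $\{j_0\}\cup(\mc V\setminus\mc S)$, and singletons. Each part contains exactly one member of $\mc S$, and this member lies in $\mc F$.

\emph{Step 3: splicing.} Fix $p_0\in\mc M$. By the constant rank theorem, $\pi_{\mc C}$ maps a neighborhood of $p_0$ in $\mc M$ submersively onto a submanifold $\mc M_{\mc C}$. For each part $\mc P$, the map $\pi_{\mc C\cup\mc P}$ takes a smaller neighborhood submersively onto a submanifold $\mc M_{\mc P}$. The projections $\mc M_{\mc P}\to\mc M_{\mc C}$ are submersions. Hence their fiber product
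\[
\widetilde{\mc M}=\{p\in\mc X:\ \pi_{\mc C\cup\mc P}(p)\in\mc M_{\mc P}\text{ for every part }\mc P\}
\]
is a submanifold containing $p_0$. A vector is tangent to $\widetilde{\mc M}$ exactly when its projection is tangent to $\mc M_{\mc P}$ for every $\mc P$. For $p\in\widetilde{\mc M}$, let $p_{\mc P}\in\mc M$ be a point of the neighborhood used for $\mc P$ that has the same image as $p$ under $\pi_{\mc C\cup\mc P}$.

We claim that $X_0$ and the fields $Y_{ij}$ of the links of $\mc T$ are tangent to $\widetilde{\mc M}$. Fix $p\in\widetilde{\mc M}$ and a part $\mc P$, and project each field by $\pi_{\mc C\cup\mc P}$. For $X_0$, and for a link with both ends in $\mc C\cup\mc P$, the projections at $p$ and at $p_{\mc P}$ agree, so they are tangent to $\mc M_{\mc P}$. For a link with neither end in $\mc C\cup\mc P$, the projection is zero.

The only other links of $\mc T$ are of the form $\{1,j\}$, with $j\in\mc F$ in a part $\mc P'\ne\mc P$. The projection of $Y_{1j}(p)$ is then $u_j(p)$ in the $z_1$-block and zero elsewhere. One of $\mc K_1,\mc K_2$, say $\mc K$, is disjoint from $\mc C\cup\mc P$. Since $\mc K_0\subseteq\mc C$, and since $p_{\mc P}$ and $p_{\mc P'}$ have the same image under $\pi_{\mc C}$,
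\[
u_j(p)=u_j(p_{\mc P'})\in\spn_{i\in\mc K_0}u_i(p_{\mc P'})=\spn_{i\in\mc K_0}u_i(p_{\mc P})=\spn_{i\in\mc K}u_i(p_{\mc P}).
\]
So the projection of $Y_{1j}(p)$ is a linear combination of the projections of $Y_{1i}(p_{\mc P})$, $i\in\mc K$. These are tangent to $\mc M_{\mc P}$, and the claim follows.

\emph{Step 4: counting dimensions.} On $\mc M$ we have $h_1=\mathrm x_1^*(b)$, and the fields do not change $b$. So the derivatives $X_0h_1$ and $Y_{ij}h_1$ vanish on $\mc M$. Each of them depends only on $t$, $\xi_1$ and at most one other $\xi_j$, so it also vanishes on $\widetilde{\mc M}$. By Step 3, all Lie derivatives of $h_1$ of positive order along the fields $X_0+Y_{ij}$ of the links of $\mc T$ vanish on $\widetilde{\mc M}$.

Start at any point of $\widetilde{\mc M}$, and activate the links of $\mc T$ cyclically, each for time $\tau$. After any finite number of links, $x_1$ is an analytic function of the durations whose Taylor coefficients of positive order vanish at zero. Hence $x_1$ is constant for all time. This network belongs to $\mathfrak N$, so (H) forces
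\begin{equation}\label{eq:forced}
h_1=\mathrm x_1^*(b)\quad\text{on }\widetilde{\mc M}.
\end{equation}

Let $v\in T_{p_0}\mc M$ satisfy $\pi_{\mc C}v=0$, and let $\{i\}$ be a singleton part. Keeping the $\xi_i$-block of $v$ and setting all other components to zero gives a vector tangent to $\widetilde{\mc M}$. Differentiate \eqref{eq:forced} along it. The left side has derivative zero, and $\partial\mathrm x_1^*/\partial b_i$ is invertible by \eqref{eq:ne}. So the $b_i$-component of $v$ is zero. The same holds trivially for $i\in\mc C$.

Thus, on $T_{p_0}\mc M$, the linear map that extracts the $b_i$-components for $i\in\mc S\setminus\{j_0\}$ factors through $\pi_{\mc C}$. It is onto, because $b$ is a submersion. By \eqref{eq:core},
\[
(s-1)n\le1+(3q+1)(q+n).
\]
Since $1\le n\le q$, we get $sn\le6q^2+3q+1\le10q^2$. This proves \eqref{eq:lb}.

\emph{Step 5: convergent states.} Now let $\mc Z$ be instead the set of points $(t,\xi)$ such that, at $(t',\xi)$ for every $t'>0$, we have $\bm x=\mathrm x^*(b)$ and $\dot z=0$ for all elementary graphs. On this set the flows only shift $t$. By the second claim of Lemma~\ref{lem:exact}, Lemma~\ref{lem:man} applies. On the resulting manifold, all $u_j$ vanish and $X_0=\partial/\partial t$.

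Repeat Steps 2 to 4 with $s=N$. Now $\mc C=\{1\}$, and all parts are singletons. So a vector in $T_{p_0}\mc M$ with zero $t$- and $\xi_1$-components has zero $b$-component. The condition on the $t$-component can be dropped, because $\partial/\partial t$ is tangent to $\mc M$. Hence $Nn\le n+q_1$.
\end{proof}

\begin{corollary}
In each of the cases (a) and (b), the least possible value of $\frac1N\sum_iq_i$ and the least possible value of $\max_iq_i$ over analytic protocols both lie between
\[
\max\big\{n,\tfrac15\sqrt{Nn}\big\}\qquad\text{and}\qquad7\sqrt{Nn}+5n+5 .
\]
\end{corollary}

\begin{proof}
For the lower bound, sum \eqref{eq:lb} and use $\sum_{s=1}^N\sqrt s\ge\frac23N^{3/2}$. On the games \eqref{eq:test}, the projections in \eqref{eq:x} are identities, so \eqref{eq:prot} is an analytic protocol with clock $\eta_0$. By Theorem~\ref{thm:upper}, one choice of its parameters makes it correct on the whole $z$-space for all of $\mathfrak N$. Its size is given by \eqref{eq:count}.
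\end{proof}

\begin{remark}\label{rem:compare}
In \cite[Remark~8]{lh25}, the total dimension $3Nn$ is compared with the total dimension $Nn+N^2n$ of \cite{dai}. For analytic protocols, the results above give the following picture.
\begin{center}
\begin{tabular}{lc}
\hline
Setting & States per player\\
\hline
Weight balance and zero-sum initialization \cite{lh25} & $3n$\\
Either requirement dropped & $\Theta(n+\sqrt{Nn})$\\
Either requirement dropped, and the states converge & at least $(N-1)n$\\
\hline
\end{tabular}
\end{center}
The $(N+1)n$ states per player of \cite{dai} are within $2n$ of the last bound. Protocol \eqref{eq:prot} escapes that bound because $\lambda_i$ keeps moving after the actions have settled. Since \eqref{eq:lb} holds for every $s$, a few players with very large memory cannot relieve the others.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:lower} uses only that $\mathrm x^*(b)$ is linear and that $\partial\mathrm x_i^*/\partial b_j$ is invertible for $j\ne i$. It therefore applies to average consensus, where the target is $\frac1N\sum_jb_j$, and to the distributed minimization of $\sum_j\|x-b_j\|^2$. Conversely, if $\Phi$ is constant, the proof of Theorem~\ref{thm:upper} with $\dot\Phi=0$ and $\alpha=\delta^2$ shows that $Hs_i$ converges exponentially to the average. So the square-root law holds for these problems too. Splicing locally consistent configurations is a familiar idea in the theories of message spaces \cite{mount} and proof labeling schemes \cite{korman}. Steps 2 and 3 make it work for states that never come to rest.
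\end{remark}

\begin{remark}
Theorem~\ref{thm:lower} covers linear, polynomial and other analytic laws, including their projected versions. It does not cover discrete-time, hybrid or non-analytic protocols, unbounded states or clocks (such as those that generate vanishing gains), or initial sets other than invariant affine subspaces. Theorem~\ref{thm:upper} optimizes the order of the dimension only. Its nested time scales make the guaranteed rate small.
\end{remark}

\section{Conclusion}\label{sec:con}

We have determined the order of the state dimension needed for DNE seeking in aggregative games over jointly strongly connected switching networks. Once weight balance or the zero-sum initialization is dropped, $\Theta(n+\sqrt{Nn})$ states per player are necessary and sufficient for analytic protocols with bounded solutions, and at least $(N-1)n$ are necessary if the states converge. Two questions remain open: whether the lower bound extends to smooth non-analytic protocols, and what convergence rate is possible at the optimal dimension.

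\begin{thebibliography}{99}
\bibitem{ye} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 9, 2017.
\bibitem{gadjov} D. Gadjov and L. Pavel, ``A passivity-based approach to Nash equilibrium seeking over networks,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 3, 2019.
\bibitem{he} X. He and J. Huang, ``Distributed Nash equilibrium seeking over strongly connected switching networks,'' \emph{Neurocomputing}, vol. 533, 2023.
\bibitem{dai} Dai \emph{et al.}, 2025, reference [6] of \cite{lh25}; cited as described in Remarks 4 and 8 of that paper.
\bibitem{koshal} J. Koshal, A. Nedi\'c, and U. V. Shanbhag, ``Distributed algorithms for aggregative games on graphs,'' \emph{Oper. Res.}, vol. 64, no. 3, pp. 680--704, 2016.
\bibitem{zhu} Y. Zhu, W. Yu, G. Wen, and G. Chen, ``Distributed Nash equilibrium seeking in an aggregative game on a directed graph,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 6, pp. 2746--2753, 2021.
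\bibitem{belgioioso} G. Belgioioso, A. Nedi\'c, and S. Grammatico, ``Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks,'' arXiv:1907.00191.
\bibitem{lh24} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking in aggregative games over jointly connected and weight-balanced networks,'' arXiv:2405.07576.
\bibitem{lh25} Z. Liu and J. Huang, ``Distributed Nash equilibrium seeking for constrained aggregative games over jointly connected and weight-balanced switching networks,'' arXiv:2502.17867.
\bibitem{kia} S. S. Kia, B. Van Scoy, J. Cort\'es, R. A. Freeman, K. M. Lynch, and S. Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol. 39, no. 3, pp. 40--72, 2019.
\bibitem{ridgley} I. L. Donato Ridgley, R. A. Freeman, and K. M. Lynch, ``Self-healing first-order distributed optimization,'' arXiv:2104.01959.
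\bibitem{liang} L. Liang, Y. Song, and K. Yuan, ``Decentralized optimization over time-varying row-stochastic digraphs,'' arXiv:2512.24483.
\bibitem{olshevsky} A. Olshevsky and J. N. Tsitsiklis, ``A lower bound for distributed averaging algorithms,'' arXiv:1003.5941.
\bibitem{hendrickx} J. M. Hendrickx and J. N. Tsitsiklis, ``Fundamental limitations for anonymous distributed systems with broadcast communications,'' in \emph{Proc. Allerton Conf.}, 2015.
\bibitem{charron} B. Charron-Bost and L. Penet de Monterno, ``Clock synchronization is almost impossible with bounded memory,'' arXiv:2411.10289.
\bibitem{facchinei} F. Facchinei and J.-S. Pang, \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, 2003.
\bibitem{su} Y. Su and J. Huang, ``Cooperative output regulation with application to multi-agent consensus under switching network,'' \emph{IEEE Trans. Syst., Man, Cybern. B}, vol. 42, no. 3, 2012.
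\bibitem{wang} L. Wang, Z. Ren, D. Yuan, and G. Shi, ``Distributed solvers for network linear equations with scalarized compression,'' arXiv:2401.06332.
\bibitem{maekawa} M. Maekawa, ``A $\sqrt N$ algorithm for mutual exclusion in decentralized systems,'' \emph{ACM Trans. Comput. Syst.}, vol. 3, no. 2, 1985.
\bibitem{sastry} S. Sastry and M. Bodson, \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice-Hall, 1989.
\bibitem{krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, no. 1, 1974.
\bibitem{edmonds} J. Edmonds, ``Lehman's switching game and a theorem of Tutte and Nash-Williams,'' \emph{J. Res. Nat. Bur. Standards}, vol. 69B, pp. 73--77, 1965.
\bibitem{mount} K. Mount and S. Reiter, ``The informational size of message spaces,'' \emph{J. Econ. Theory}, vol. 8, no. 2, 1974.
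\bibitem{korman} A. Korman, S. Kutten, and D. Peleg, ``Proof labeling schemes,'' \emph{Distrib. Comput.}, vol. 22, 2010.
\end{thebibliography}

\end{document}
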